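\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,esint}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qad}{Q^{\mathrm{ad}}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ple}{\preccurlyeq}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ex}{Ex}

\begin{document}

\title[Regularity of Optimal Coefficients]{Everywhere Regularity of Optimal Coefficients for the Planar Obstacle Problem}
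\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the control of a planar obstacle problem by its diffusion matrix, with a constant obstacle, bounded data, spectral bounds on the control, and the Tikhonov term $\frac\alpha2\|q\|_{L^2}^2$. Although the cost contains no derivative of the control, we prove that every local minimizer lies in $W^{1,\nu}_{\loc}$ for some $\nu>2$, and hence is H\"older continuous near every point. The contrast of the bounds and the parameter $\alpha>0$ are arbitrary, and no second order condition or strict complementarity is assumed. Near the contact set the optimal coefficient equals its lower bound, so the free boundary is that of a classical obstacle problem. On $C^3$ domains and on rectangles the regularity holds up to the boundary. On rectangles it follows that piecewise constant controls attain the optimal value up to an error of second order.
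\end{abstract}

\maketitle

\section{Introduction}
This article is concerned with the regularity of local solutions of
\begin{equation}\label{eq:P}\tag{P}
  \begin{aligned}
    \min &\;J(q,u) = j(u)+\frac{\alpha}{2}\|q\|^2\\
    &\text{s.t.}\;\left\{
      \begin{aligned}
        (q \nabla u, \nabla (v-u)) &\ge (f,v-u) &  \forall v &\in K,\\
        u & \in K, &  q &\in \Qad,
      \end{aligned}
    \right.
  \end{aligned}
\end{equation}
on a domain $\Omega\subset\R^2$. The control $q$ is a field of symmetric matrices with eigenvalues in $[q_{\min},q_{\max}]$, and $K$ is given by a constant obstacle. The assumptions are listed in Section~\ref{sec:statement}.

Without the obstacle, \eqref{eq:P} is the regularized matrix identification problem of Deckelnick and Hinze~\cite{DH}. The version with obstacle is due to Hehl, Khimin, Neitzel, Simon, Wick, and Wollner~\cite{HKNSWW}, who obtained existence by H-convergence and a first order condition. Simon and Wollner~\cite{SW} proved strong $L^p$ convergence of penalized optimal controls and derived a limiting optimality system. In these works the optimal coefficient is only known to be bounded and measurable. As noted in~\cite{HKNSWW}, this does not suffice for $H^2$ regularity of the state.

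For control in the right hand side, see~\cite{MP}, the optimal control inherits regularity from the adjoint state $p$. Here the corresponding relation is the projection formula
\begin{equation}\label{eq:projection}
  q=\Pi\big(\alpha^{-1}\nabla u\odot\nabla p\big)
\end{equation}
of~\cite{DH}, where $\odot$ is the symmetrized tensor product and $\Pi$ projects the eigenvalues onto $[q_{\min},q_{\max}]$. It yields no bootstrap, because $\nabla u$ and $\nabla p$ are no smoother than $q$. Smoothness results in optimal design are known for self-adjoint problems such as compliance, which reduce to a scalar variational problem, see~\cite{CD} and the survey~\cite{BCM}. For a tracking functional, \eqref{eq:projection} leads to a strongly coupled quasilinear system for $(u,p)$. General theory gives no everywhere regularity for such systems, even in the plane: elliptic Euler--Lagrange systems can have nowhere $C^1$ solutions~\cite{MS}, and strongly polyconvex functionals can have singular minimizers~\cite{GT2}.

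Our main result, Theorem~\ref{thm:main}, states that for bounded data the local minimizers of~\eqref{eq:P} have no singular points, whatever the values of $\alpha$ and $q_{\max}/q_{\min}$. They lie in $W^{1,\nu}_\loc$ with $\nu>2$, and they equal $q_{\min}I$ near the contact set. To our knowledge, their continuity is new also in the absence of the obstacle.

The proof has two parts. The first is a Liouville theorem for entire solutions of the optimality system that already have some regularity. The second gives access to this theorem. We write an upper bound for $q$ as the mean of $n$ finite element functions on $n$ different meshes. Each mesh carries the weight $1/n$ only, so the regularization is not visible at any single scale as $n\to\infty$. It merely shrinks the interval of admissible values. Regularity can then be propagated from the finest scale upwards.

Several ingredients have predecessors. Formula~\eqref{eq:flux} for the fluxes and the reduction of a coefficient to its flux are classical in optimal design, see~\cite{Allaire,BCM}. Regularizations whose blow-ups solve the original equation go back to Sacks and Uhlenbeck~\cite{SU}. The energy-momentum tensor is used for planar regularity in~\cite{BOP,GT1}. Bounding an energy by Jacobians, as in~\eqref{eq:taming}, follows the idea of a taming form~\cite{Gromov}. That small mean oscillation of the gradient implies regularity was observed for quasiconvex integrals by R.~Moser, see also~\cite{KT}.

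The paper proceeds as follows. Section~\ref{sec:statement} contains the main result and the tools that we quote. Section~\ref{sec:structure} treats the algebra of the optimality system, and Section~\ref{sec:liouville} its entire solutions. In Section~\ref{sec:regularized} we derive uniform estimates for the multilevel regularization. The main result is proved in Section~\ref{sec:proof} and applied to discrete controls in Section~\ref{sec:discrete}. Section~\ref{sec:outlook} lists questions that remain open.

\section{Problem Statement and Main Result}\label{sec:statement}
In this section, we fix the setting, state the theorem, and recall known facts.

\subsection{Notation and Assumptions}
Let $\Omega\subset\R^2$ be a bounded domain, $0<q_{\min}<q_{\max}$, $\alpha>0$, and let $\psi\in(0,\infty]$ be a constant. We set
\begin{align*}
  \Qad&=\{q\in L^2(\Omega;\R^{2\times2}_{\mathrm{sym}})\,|\,q_{\min}I\ple q\ple q_{\max}I\text{ a.e.}\},\\
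  K&=\{u\in H^1_0(\Omega)\,|\,u\le\psi\}.
\end{align*}
The choice $\psi=\infty$ removes the obstacle. Matrices carry the Frobenius norm, and $\|\cdot\|$ is the $L^2(\Omega)$ norm. We assume:
\begin{itemize}
\item[(A)] $f\in L^\infty(\Omega)$, $j\in C^1(L^2(\Omega))$, and $j'$ maps bounded subsets of $L^\infty(\Omega)$ to bounded subsets of $L^\infty(\Omega)$.
\end{itemize}
This covers $j(u)=\frac12\|u-u_d\|^2$ with $u_d\in L^\infty(\Omega)$. Convexity of $j$ is not needed.

The state $u=S(q)$ is characterized by $u\in K$ and $-\nabla\cdot(q\nabla u)=f-\lambda$ with a multiplier $0\le\lambda\le\|f\|_\infty$ that vanishes on $\{u<\psi\}$, see~\cite{Rodrigues}. In particular, $u$ is continuous. Local minimality of $q\mapsto J(q,S(q))$ refers to the $L^2$ norm.

A \emph{box} of radius $r$ is a set $B_r(x)=x+(-r,r)^2$. We write $B_r=B_r(0)$ and $(v)_B=\fint_Bv$, and we identify $\R^2$ with $\C$.

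\subsection{Main Result}
\begin{theorem}\label{thm:main}
Assume (A). There is an exponent $\nu>2$, depending only on $q_{\max}/q_{\min}$, such that every local minimizer $\bar q$ of~\eqref{eq:P} and its state $\bar u$ have the following properties.
\begin{enumerate}
\item[(i)] $\bar q\in W^{1,\nu}_\loc(\Omega)$ and $\bar u\in W^{2,\nu}_\loc(\Omega)$. In particular, $\bar q$ and $\nabla\bar u$ are locally H\"older continuous in all of $\Omega$.
\item[(ii)] $\bar q=q_{\min}I$ in an open neighborhood of the contact set $\cC=\{\bar u=\psi\}$.
\item[(iii)] If $\Omega$ is of class $C^3$ or a rectangle, then $\bar q\in W^{1,\nu}(\Omega)$ and $\bar u\in W^{2,\nu}(\Omega)$.
\end{enumerate}
\end{theorem}

By (ii), the function $v=\psi-\bar u\ge0$ solves $q_{\min}\Delta v=f\chi_{\{v>0\}}$ near $\cC$. For smooth positive $f$, the classical theory of the free boundary~\cite{Caffarelli} therefore applies without change.

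Dividing $q$ and $f$ by $q_{\min}$ and $J$ by $\alpha q_{\min}^2$, we assume from now on that $q_{\min}=1$, $q_{\max}=M$, and $\alpha=1$ in~\eqref{eq:P}. The letter $\alpha$ is kept for the weight that appears after rescaling.

\subsection{Known Results}
Let $I\ple q,q_n\ple MI$ on an open set $O$.
\begin{itemize}
\item[(T1)] Functions with $\nabla\cdot(q\nabla u)\in L^\infty$ satisfy H\"older estimates and, if nonnegative, Harnack's inequality~\cite[Chapter~8]{GilbargTrudinger}. Their gradients satisfy local $L^{\nu_0}$ estimates for some $\nu_0=\nu_0(M)>2$, see~\cite{Meyers}. We fix
\[
\delta=\min\{\tfrac1{10},\tfrac12-\tfrac1{\nu_0}\}.
\]
\item[(T2)] H-convergence is compact and local, and the H-limit is bounded above by the weak$^*$ limit~\cite[Chapter~1]{Allaire}. Let $q_n\xrightarrow{H}q$, $u_n\rightharpoonup u$ in $H^1(O)$, and let $\nabla\cdot(q_n\nabla u_n)$ be bounded in $L^\infty$. Then $q_n\nabla u_n\rightharpoonup q\nabla u$. By (T1), the products in the div-curl lemma converge weakly in $L^1_\loc$. In particular, $\limsup\int_E|\nabla u_n|^2\le M\int_E|\nabla u|^2$ for $E\Subset O$.
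\item[(T3)] Let $\cA(x,V)$ be Lipschitz in $(x,V)$ and strongly monotone in $V\in\R^4$. If $U\in H^1(O;\R^2)$ and $\nabla\cdot\cA(x,\nabla U)\in L^\infty$, then $U\in W^{2,\nu}_\loc$, where $\nu>2$ depends only on the constants with respect to $V$. If $\cA=\cA(V)$ and $\nabla\cdot\cA(\nabla U)=0$ in $B_1$, then for $\vartheta\le\frac12$ and every constant $V_0$,
\[
\fint_{B_\vartheta}|\nabla U-(\nabla U)_{B_\vartheta}|^2\le C\vartheta^{2-4/\nu}\fint_{B_1}|\nabla U-V_0|^2 .
\]
Both facts follow from difference quotients and Meyers' estimate for systems, see~\cite[Chapter~V]{Giaquinta}.
\item[(T4)] A quasiregular map $w\colon\C\to\C$ is an entire function composed with a quasiconformal map, see~\cite{AIM}. If $w$ grows polynomially, the entire function is a polynomial. By the maximum principle, the oscillation of $w$ on $\{|z|<r\}$ is at most $Cr^{-1}\int_{|z|<2r}|Dw|$. If $w$ is quasiconformal, then $\log|Dw|\in\mathrm{BMO}(\C)$ by Reimann's theorem~\cite{Reimann}. Every solution of $\nabla\cdot(q\nabla u)=0$ in $\R^2$ is the real part of a quasiregular map with Jacobian $q\nabla u\cdot\nabla u$. Hence $\nabla u\ne0$ a.e., unless $u$ is constant.
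\end{itemize}

\section{Structure of the Optimality System}\label{sec:structure}
In this section, we separate the direction of an optimal matrix from its largest eigenvalue and prove a local monotonicity property.

For $V=(a,b)\in\R^2\times\R^2$, let $\ell(V)=\frac12(a\cdot b+|a||b|)$. If $a,b\ne0$, let $\theta$ be the mean of their arguments, $e_1=(\cos\theta,\sin\theta)$, and $e_2=(-\sin\theta,\cos\theta)$. Then there are $P,N\in\R$ with
\begin{equation}\label{eq:frame}
  a=e^{\tau}(Pe_1+Ne_2),\qquad b=e^{-\tau}(Pe_1-Ne_2),\qquad e^{2\tau}=|a|/|b| .
\end{equation}
We have $a\odot b=P^2e_1\otimes e_1-N^2e_2\otimes e_2$ and $\ell=P^2$. The quantities $\tau$, $\xi=Pe_1$, and $\xi^*=Ne_2$ are smooth functions of $V$ on $\{a,b\neq0\}$. For $s\ge1$,
\begin{equation}\label{eq:max}
  \max_{I\ple q\ple sI}qa\cdot b=a\cdot b+(s-1)\ell(V).
\end{equation}
If $a,b\ne0$, every maximizer satisfies $q\xi=s\xi$ and $q\xi^*=\xi^*$. Therefore
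\begin{equation}\label{eq:flux}
  (qa,qb)=\cF(V,s):=V+(s-1)\cE(V),\qquad \cE(V):=(e^\tau\xi,e^{-\tau}\xi).
\end{equation}

\begin{definition}
Let $U=(u,p)\in H^1(O;\R^2)$ and let $s\colon O\to[1,M]$ and $q$ be measurable. The triple $(U,q,s)$ is \emph{aligned} if $q$ is a maximizer in~\eqref{eq:max} for $V=\nabla U$ a.e., and the \emph{source} $g=-\nabla\cdot(q\nabla U)$ is bounded. Here $q\nabla U=(q\nabla u,q\nabla p)$. The triple is \emph{bounded by $L$} if $\|\nabla U\|_{L^2(O)}\le L$ and $\|g\|_\infty\le L$.

A \emph{law} $(\alpha,s_-,s_+)$ consists of a weight $\alpha\ge0$ and numbers $1\le s_-\le s_+\le M$. We denote by $\sigma(\ell)$ the projection of $\ell/\alpha$ onto $[s_-,s_+]$, with $\sigma\equiv s_+$ if $\alpha=0$.
\end{definition}

Let $\ell'\ge0$, $s'=\sigma(\ell')$, and $s\in[s_-,s_+]$. Then $(\ell'-\alpha s')(s-s')\le0$, $|s-s'|\le M$, and $\alpha M+|\ell'-\alpha s'|\ge\ell'$. Hence
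\begin{equation}\label{eq:law}
  (\ell'-\alpha s)(s-s')\le-\Big(\frac\alpha2+\frac{\ell'}{2M}\Big)|s-s'|^2 .
\end{equation}

\begin{lemma}\label{lem:monotone}
There are $\epsilon\in(0,\frac12)$ and $\Lambda\ge1$, depending only on $M$, with the following property. Let $V_0$ be a pair of unit vectors and $\pi$ the projection onto the closed ball of radius $\epsilon$ about $V_0$. Given a law, put
\[
\tilde\cF(V,s)=\cF(\pi V,s)+\Lambda(V-\pi V),\qquad \cA(V)=\tilde\cF\big(V,\sigma(\ell(\pi V))\big).
\]
Then for all $V,V'\in\R^4$, $s\in[s_-,s_+]$, and $s'=\sigma(\ell(\pi V'))$,
\begin{multline}\label{eq:monotone}
  \big(\tilde\cF(V,s)-\cA(V')\big)\cdot(V-V')\\
  \ge\tfrac14|V-V'|^2+\tfrac\alpha2|s-s'|^2+\big(\ell(\pi V)-\alpha s\big)(s-s').
\end{multline}
Moreover, $\cA$ is Lipschitz and strongly monotone with constants depending only on $M$.
\end{lemma}
\begin{proof}
First let $V,V'$ lie in the ball, and write $\Delta$ for the value at $(V,s)$ minus the value at $(V',s')$. At $V_0$ we have $\tau=0$. Differentiating~\eqref{eq:frame} and $\xi\cdot\xi^*=0$ there gives $d\cE\cdot dV=2|d\xi|^2+2|\xi|^2d\tau^2$. Thus
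\[
\Delta\cE\cdot\Delta V\ge2|\Delta\xi|^2-C\epsilon|\Delta V|^2 .
\]
Next, $2\,d\xi=e^{-\tau}da+e^\tau db-2\xi^*d\tau$. Using this at $V'$, where $|\tau|\le C\epsilon$, we get
\[
\cE(V')\cdot\Delta V=2\xi'\cdot\Delta\xi+O(\epsilon|\xi'||\Delta V|),\qquad 2\xi'\cdot\Delta\xi=\Delta\ell-|\Delta\xi|^2 .
\]
Since $\Delta\cF=\Delta V+(s-1)\Delta\cE+\Delta s\,\cE(V')$ and $\Delta s\le s-1$, it follows that
\[
\Delta\cF\cdot\Delta V\ge(1-C\epsilon)|\Delta V|^2+\Delta s\,\Delta\ell-C\epsilon\ell'|\Delta s|^2 .
\]
By~\eqref{eq:law}, for small $\epsilon$,
\begin{align*}
\Delta\cF\cdot\Delta V&\ge\tfrac34|\Delta V|^2+\Big(\frac\alpha2+\frac{\ell'}{4M}\Big)|\Delta s|^2+(\ell-\alpha s)\Delta s,\\
|\Delta\cF|^2&\le C\big(|\Delta V|^2+\ell'|\Delta s|^2\big).
\end{align*}
For general $V,V'$ we apply these bounds to $\pi V,\pi V'$. Put $W_1=\pi V-\pi V'$ and $W_2=V-V'-W_1$. Since $W_1\cdot W_2\ge0$, the left hand side of~\eqref{eq:monotone} is
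\[
(\Delta\cF+\Lambda W_2)\cdot(W_1+W_2)\ge\Delta\cF\cdot W_1-\frac1{2\Lambda}|\Delta\cF|^2+\frac\Lambda2|W_2|^2 .
\]
This proves~\eqref{eq:monotone} for large $\Lambda$. For $s=\sigma(\ell(\pi V))$ its last term is nonnegative, so $\cA$ is strongly monotone. Finally, $\xi\mapsto\sigma(|\xi|^2)\xi$ has Lipschitz constant at most $3M$.
\end{proof}

From now on, $\nu=\nu(M)>2$ is the exponent that (T3) provides for these maps $\cA$.

\section{Entire Solutions}\label{sec:liouville}
In this section, we classify the solutions that will arise as blow-up limits. For a box $B$ we write
\[
D_u(B)=\Big(\fint_B|\nabla u|^2\Big)^{1/2},\qquad m(B)=m(U;B)=D_u(B)\,D_p(B).
\]

\subsection{A Liouville Theorem}
We begin with a class of quasiregular maps of distortion $3$. A general map of this distortion and of degree two can grow as slowly as $|z|^{2/3}$. A sign condition on $w_{\bar z}$ rules this out.

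\begin{lemma}\label{lem:degree}
Let $w\in C^1(\C;\C)$ be nonconstant with $|w(z)|\le C(1+|z|)^{1+\delta}$. Assume that $w_{\bar z}$ is real and $0\le w_{\bar z}\le\frac12|w_z|$. Then $w$ is injective.
\end{lemma}
\begin{proof}
By (T4), $w$ is a polynomial of degree $d\ge1$ composed with a quasiconformal map. For large $t_0$ and $z=e^{t+i\vartheta}$ with $t\ge t_0$, we have $|w|\ge1$, and $\chi=\vartheta+\arg w$ increases by $2\pi(d+1)$ along each circle. Put $\varrho=|zw_z/w|$ and write $\bar zw_{\bar z}/w=k\varrho e^{-i\chi}$ with $0\le k\le\frac12$. The Jacobian of $\log w$ with respect to $(t,\vartheta)$ is $\mathcal J=(1-k^2)\varrho^2$, and
\[
\partial_\vartheta\chi=1+\operatorname{Re}\frac{zw_z-\bar zw_{\bar z}}{w}\le1+\varrho(1-k\cos\chi).
\]
Let $\beta=\frac12(5+\cos\chi)$. We claim that
\begin{equation}\label{eq:calibration}
\beta\,\partial_\vartheta\chi\le\mathcal J+\beta+\frac{\beta^2(1-k\cos\chi)^2}{4(1-k^2)}\le\mathcal J+\frac{21}4 .
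\end{equation}
The first step is Young's inequality. The second says that
\[
\beta^2(1-k\cos\chi)^2-(21-4\beta)(1-k^2)\le0 .
\]
The left hand side is convex in $k$, so it suffices to consider the endpoints. For $k=0$ we have $\beta+\beta^2/4\le\frac{21}4$, because $\beta\le3$. For $k=\frac12$, put $y=1+\cos\chi\in[0,2]$. Then $\beta=2+\frac y2$ and $0\le\beta(2-\cos\chi)\le6-\frac y2$, so
\[
\beta+\frac{\beta^2(2-\cos\chi)^2}{12}\le5+\frac{y^2}{48}<\frac{21}4 .
\]
Now integrate~\eqref{eq:calibration} over $t_0<t<T$. On each circle, $\int\beta\,\partial_\vartheta\chi\,d\vartheta=5\pi(d+1)$. Since $w$ takes each value at most $d$ times, $\iint\mathcal J\le2\pi d(1+\delta)T+C$. Letting $T\to\infty$ gives $\frac52(d+1)\le d(1+\delta)+\frac{21}4$. As $\delta<\frac18$, this forces $d<2$.
\end{proof}

\begin{theorem}\label{thm:liouville}
Let a law with constant weight be given, and let $U=(u,p)\in H^1_\loc(\R^2;\R^2)$. Assume that $\omega=|\nabla u||\nabla p|$ is continuous and not identically zero, that $U\in W^{2,\nu}_\loc(\{\omega>0\})$, and that
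\begin{equation}\label{eq:system}
\nabla\cdot\cF\big(\nabla U,\sigma(\ell(\nabla U))\big)=0\quad\text{in }\{\omega>0\}.
\end{equation}
If $m(B_r)\le Cr^\delta$ for $r\ge2$, then $U$ is affine.
\end{theorem}
\begin{proof}
\emph{Step 1: The system in the moving frame.}
Locally in $\{\omega>0\}$ we use~\eqref{eq:frame} for $V=\nabla U$, with $P,N,\theta,\tau\in W^{1,\nu}$. Put $s=\sigma(P^2)$ and $Z=Z(P)=sP$. The function $Z(\cdot)$ is odd and piecewise $C^1$, with $Z'=(1+k)s$ and $k\in\{0,2\}$. The two fluxes are $e^{\pm\tau}(Ze_1\pm Ne_2)$. Define
\[
R=PZ+N^2,\qquad E_1=\int_0^PtZ'(t)\,dt+\frac{N^2}2,\qquad E_2=\int_0^PZ(t)\,dt+\frac{N^2}2 .
\]
Then
\begin{equation}\label{eq:E}
E_1+E_2=R,\qquad E_2\le E_1\le3E_2,\qquad\omega\le R\le M\omega .
\end{equation}
In this proof, $\partial_i=e_i\cdot\nabla$. A field $v_1e_1+v_2e_2$ has divergence $\partial_1v_1+\partial_2v_2+v_1\partial_2\theta-v_2\partial_1\theta$ and curl $\partial_1v_2-\partial_2v_1+v_1\partial_1\theta+v_2\partial_2\theta$. The gradients are curl free and the fluxes are divergence free. Cancelling $e^{\pm\tau}$ and taking sums and differences, we find
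\begin{align*}
P\partial_1\theta+N\partial_1\tau&=\partial_2P,& N\partial_2\theta-P\partial_2\tau&=-\partial_1N,\\
N\partial_1\theta-Z\partial_1\tau&=\partial_2N,& Z\partial_2\theta+N\partial_2\tau&=-\partial_1Z .
\end{align*}
Equivalently,
\begin{equation}\label{eq:first-order}
\begin{aligned}
R\,\partial_1\theta&=\partial_2E_2,& R\,\partial_1\tau&=N\partial_2P-P\partial_2N,\\
R\,\partial_2\theta&=-\partial_1E_1,& R\,\partial_2\tau&=Z\partial_1N-N\partial_1Z .
\end{aligned}
\end{equation}

\emph{Step 2: $\omega$ has no zeros.}
The tensor $T=E_1e_1\otimes e_1-E_2e_2\otimes e_2$, extended by zero, is continuous on $\R^2$. In $\{\omega>0\}$,
\[
\nabla\cdot T=(\partial_1E_1+R\partial_2\theta)e_1+(R\partial_1\theta-\partial_2E_2)e_2=0 .
\]
Since $\sigma$ is constant near $0$, we have $E_1=E_2$ near each zero of $\omega$. There $T$ is trace free, so the function $T_{11}-iT_{12}$ of its Cartesian entries is holomorphic wherever it does not vanish. By Rad\'o's theorem, it is holomorphic across its zeros. Hence $\nabla\cdot T=0$ in $\R^2$, and there is a $C^1$ field $(W_1,W_2)$ whose derivative is the cofactor matrix of $T$. This matrix is symmetric with eigenvalues $E_1$ and $-E_2$. Therefore $w=W_1-iW_2$ satisfies
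\[
w_{\bar z}=\tfrac12(E_1-E_2),\qquad|w_z|=\tfrac12(E_1+E_2).
\]
By~\eqref{eq:E}, (T4), and $\fint_{B_r}\omega\le m(B_r)$, Lemma~\ref{lem:degree} applies. So $w$ is injective. Near a zero of $\omega$, the map $w$ would be holomorphic with a critical point. Thus $\omega>0$ everywhere, and $P,N,\theta,\tau$ have continuous branches on $\R^2$.

Since $D_p(B_r)\ge D_p(B_1)/r$, we have $D_u(B_r)\le Cr^{1+\delta}$. The quasiregular map with real part $u$ thus grows polynomially. It is $C^1$ with positive Jacobian, so its polynomial factor has no critical point. Hence it is quasiconformal, and $\log|\nabla u|\in\mathrm{BMO}$. The same holds for $p$. Consequently, $\tau$ and $F=\frac12\log E_2$ belong to $\mathrm{BMO}$.

\emph{Step 3: A coercive sum of Jacobians.}
Let $G$ be a continuous branch of $\arg(Z+iN)$, and let $\cN^2=(s|\nabla P|^2+|\nabla N|^2)/R$. We claim that
\begin{equation}\label{eq:taming}
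\det(\nabla\theta,\nabla F)+\det(\nabla G,\nabla\tau)\ge c_M\,\cN^2,\qquad c_M>0 .
\end{equation}
Put $c=\sqrt{s/R}\,P$ and $d=N/\sqrt R$, so that $c^2+d^2=1$ and $|kcd|\le1$. For $i=1,2$ let $X_i=\sqrt{s/R}\,\partial_iP$, $Y_i=\partial_iN/\sqrt R$, and
\begin{align*}
A_i&=cX_i+dY_i,& A_i'&=A_i+kcX_i,\\
\Gamma_i&=cY_i-dX_i,&\Gamma_i'&=\Gamma_i-kdX_i .
\end{align*}
Then $\cN^2=\sum_i(A_i^2+\Gamma_i^2)$, and~\eqref{eq:first-order} reads
\[
\partial_1\theta=A_2,\quad\partial_2\theta=-A_1',\quad\partial_1\tau=-\Gamma_2/\sqrt s,\quad\partial_2\tau=\sqrt s\,\Gamma_1'.
\]
Further, $\partial_iF=\mu_1A_i$ and $\partial_iG=\mu_2\sqrt s\,\Gamma_i'$, where
\[
\mu_1=\frac R{2E_2}\in[1,2],\qquad\mu_2=\frac R{Z^2+N^2}\in\Big[\frac1s,1\Big].
\]
The left hand side of~\eqref{eq:taming} therefore equals
\[
\big(\mu_1A_2^2+\mu_2\Gamma_2\Gamma_2'\big)+\big(\mu_1A_1A_1'+s\mu_2\Gamma_1'^{\,2}\big).
\]
From $X_i=cA_i-d\Gamma_i$ we obtain
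\[
\Gamma_i'=(1+kd^2)\Gamma_i-kcdA_i,\qquad(1+kd^2)X_i=cA_i-d\Gamma_i' .
\]
The first identity gives $\Gamma_2\Gamma_2'\ge\Gamma_2^2-|A_2\Gamma_2|$, so the first bracket is at least $\frac{\mu_2}2(A_2^2+\Gamma_2^2)$. The second identity gives
\[
A_1A_1'\ge A_1^2-|A_1\Gamma_1'|\ge\tfrac14A_1^2-\tfrac13\Gamma_1'^{\,2},
\]
so the second bracket is at least $\frac14(A_1^2+\Gamma_1'^{\,2})$. Since $|\Gamma_1|\le|A_1|+|\Gamma_1'|$, the claim follows.

\emph{Step 4: Conclusion.}
The gradients of $\theta,\tau,F,G$ are bounded by $C\cN$. Let $\varphi$ be a cutoff function between $B_r$ and $B_{2r}$. Multiply~\eqref{eq:taming} by $\varphi^2$ and integrate the Jacobians by parts. Since $F,\tau\in\mathrm{BMO}$,
\begin{align*}
\int\varphi^2\cN^2&\le C\int\varphi|\nabla\varphi|\,\cN\big(|F-(F)_{B_{2r}}|+|\tau-(\tau)_{B_{2r}}|\big)\\
&\le C\Big(\int_{B_{2r}\setminus B_r}\varphi^2\cN^2\Big)^{1/2}
\end{align*}
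with $C$ independent of $r$. This shows first $\cN\in L^2(\R^2)$ and then $\cN=0$. Hence $P,N,\theta,\tau$ are constant.
\end{proof}

\subsection{The Case of a Constant Upper Bound}
If $s$ is asymptotically constant, the regularity required in Theorem~\ref{thm:liouville} is automatic. We use a classical fact on Teichm\"uller maps, see~\cite[Section~V.8]{Lehto}. Let a quasiconformal map of $\C$ have complex dilatation $k\bar\phi/|\phi|$, with $\phi\not\equiv0$ entire and $0\le k<1$ constant. Then there is an entire function $\Phi$, whose zeros are the images of those of $\phi$, such that the map reads $w_1+iw_2\mapsto\frac{1+k}{1-k}w_1+iw_2$ in the local parameters $\int\sqrt\phi$ and $\int\sqrt\Phi$.

\begin{lemma}\label{lem:constant}
Let $(U_i,q_i,s_i)$ be aligned on boxes exhausting $\R^2$. Assume that, locally uniformly, the sources tend to zero and $s_i$ tends to a constant $s$. Let $U_i\rightharpoonup U=(u,p)$ in $H^1_\loc$, with $u$ and $p$ nonconstant. Then the convergence is strong, $\omega=|\nabla u||\nabla p|$ is continuous, and $U$ is a smooth solution of $\nabla\cdot\cF(\nabla U,s)=0$ in $\{\omega>0\}$.
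\end{lemma}
\begin{proof}
By (T2) and (T4), $\nabla u\ne0$ and $\nabla p\ne0$ a.e. Let $\langle\cdot\rangle$ denote integration against a Young measure of $(\nabla u_i,\nabla p_i,q_i)$ at a typical point. It is carried by triples $(a,b,q)$ for which $q$ is a maximizer in~\eqref{eq:max}. By~\eqref{eq:flux} these satisfy $\det(qa,qb)=s\det(a,b)$, so the Binet--Cauchy identity gives
\[
(qa\cdot a)(qb\cdot b)=(qa\cdot b)^2+s\det(a,b)^2 .
\]
By the div-curl lemma, $\langle\cdot\rangle$ commutes with both determinants and with every scalar product of a flux and a gradient. The Binet--Cauchy identity for the mean values and the triangle inequality thus yield
\[
\langle qa\cdot a\rangle\langle qb\cdot b\rangle=\langle qa\cdot b\rangle^2+s\langle\det(a,b)\rangle^2\le\Big\langle\sqrt{(qa\cdot a)(qb\cdot b)}\Big\rangle^2 .
\]
So equality holds in the Cauchy--Schwarz inequality, and both factors on the left are positive. Hence $qa\cdot a=t^2qb\cdot b$ almost surely, for a number $t>0$. By~\eqref{eq:frame} and~\eqref{eq:flux}, this means $|a|=t|b|$, and then
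\[
q(a+tb)=s(a+tb),\qquad q(a-tb)=a-tb .
\]
The div-curl relations now give $\langle|a\pm tb|^2\rangle=|\langle a\pm tb\rangle|^2$. Thus the gradients converge strongly, and $\nabla\cdot(q\nabla U)=0$ with $q=I+(s-1)e_1\otimes e_1$.

As $\det q=s$, the measurable Riemann mapping theorem provides a quasiconformal map $\zeta$ of $\C$ for which $\mathsf C=D\zeta\,q^{1/2}$ is a similarity a.e. Then $u=u_0\circ\zeta$ and $p=p_0\circ\zeta$ with harmonic $u_0,p_0$. Put $\phi=4\,\partial_zu_0\,\partial_zp_0$. The vectors $\nabla u_0$ and $\nabla p_0$ are positive multiples of $\mathsf C(\sqrt sPe_1\pm Ne_2)$. Their bisector $v=\mathsf Ce_1$ therefore satisfies $\phi v^2>0$. The matrix $(D\zeta)^{-1}=q^{1/2}\mathsf C^{-1}$ stretches $v$ by the factor $\sqrt s$ more than the orthogonal direction. Hence $\zeta^{-1}$ is a Teichm\"uller map as above, with $\frac{1+k}{1-k}=\sqrt s$. So $\zeta$ is a smooth local diffeomorphism away from the zeros of $\Phi$, and
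\[
\omega\le\sqrt s\,|\phi\circ\zeta|\det D\zeta=|\Phi| .
\]
This proves the remaining assertions.
\end{proof}

\section{Uniform Estimates for a Regularized System}\label{sec:regularized}
In this section, we introduce the multilevel regularization and show that limits of its stationary points are regular.

\subsection{Flat Boxes}
A box $B$ is \emph{flat} for $U$ if $m(B)>0$ and
\[
\fint_B|\nabla u-(\nabla u)_B|^2\le\eta^2D_u(B)^2,\qquad\fint_B|\nabla p-(\nabla p)_B|^2\le\eta^2D_p(B)^2 .
\]
The small constant $\eta=\eta(M)$ is fixed in the proof of Lemma~\ref{lem:flat}. We require in particular $(1-5\eta)^2\ge2^{-\delta}$. For $H\ge1$, our aim is the property
\begin{equation}\label{eq:DH}\tag{D$_H$}
\text{every box $B\subset O$ of radius $r$ with $m(B)>Hr^\delta$ is flat.}
\end{equation}

Let $B$ be flat and let $B'\subset B$ have radius $r'\in[r/4,r/2]$. Then $D_u(B')\ge(1-5\eta)D_u(B)$, and likewise for $p$. Hence $m(B')/r'^{\delta}\ge m(B)/r^\delta$. Iterating along a nested chain of boxes, we see that under~\eqref{eq:DH},
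\begin{equation}\label{eq:chain}
\begin{gathered}
m(B)>Hr^\delta,\quad B'\subset B,\quad r'\le r/2\\
\Longrightarrow\quad B'\text{ is flat and }m(B')/r'^{\delta}\ge m(B)/r^\delta .
\end{gathered}
\end{equation}
This uses~\eqref{eq:DH} only for radii of at least $r'$.

For an aligned triple bounded by $L$ and $B\subset O'\Subset O$, (T1) gives $D_u(B)+D_p(B)\le Cr^{2\delta-1}$. Thus
\begin{equation}\label{eq:source}
m(B)\ge r^\delta\quad\Longrightarrow\quad\frac r{D_u(B)}+\frac r{D_p(B)}\le Cr^\delta .
\end{equation}
If such a box is rescaled to $B_1$ and both gradients are normalized to size one, the source becomes $O(r^\delta)$.

\begin{definition}
A sequence of aligned triples $(U_n,q_n,s_n)$ on $O$ \emph{obeys the law} $(\alpha,s_-,s_+)$, where $\alpha$ may depend on $x$, if $\dist(s_n,[s_-,s_+])\to0$ in $L^1_\loc$ and
\begin{equation}\label{eq:obey}
\liminf_{n\to\infty}\int_E\big(\ell(\nabla U_n)-\alpha s_n\big)(s_n-s')\ge0
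\end{equation}
for all measurable $E\Subset O$ and all measurable $s'\colon E\to[s_-,s_+]$.
\end{definition}

\begin{lemma}\label{lem:flat}
Let $(U_n,q_n,s_n)$ be aligned on a box $O$, bounded by $L$, and satisfy~\eqref{eq:DH}. Assume that they obey a law with $0\le\alpha\le L$ and $|\nabla\alpha|\le L\alpha$, and that $U_n\rightharpoonup U$ in $H^1$. Then, along a subsequence:
\begin{enumerate}
\item[(a)] $\omega=|\nabla u||\nabla p|$ is continuous. For $B_r(x)\subset O'\Subset O$,
\[
\omega(x)\le C\big(m(U;B_r(x))+r^\delta\big),\qquad C=C(M,L,H,O',O).
\]
\item[(b)] In $\{\omega>0\}$ we have $U\in W^{2,\nu}_\loc$, as well as $\nabla U_n\to\nabla U$ and $q_n\nabla U_n\to\cF(\nabla U,\sigma(\ell(\nabla U)))$ in $L^2_\loc$.
\item[(c)] $\ell(\nabla U_n)\to0$ in $L^1$ on compact subsets of $\{\omega=0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (T1), we may assume that $|\nabla u_n|^2$, $|\nabla p_n|^2$, and $|\nabla u_n||\nabla p_n|$ converge weakly in $L^1_\loc$, that $q_n$ H-converges, and that $g_n\rightharpoonup^*g$. Let $D_u^\infty,D_p^\infty,m^\infty$ be the limits of the corresponding quantities for $U_n$. By (T2), $m(U;B)\le m^\infty(B)\le M\,m(U;B)$. Projecting $s_n$ onto $[s_-,s_+]$ changes the integrals below by $o(1)$, by equi-integrability. We do so without comment when we apply~\eqref{eq:law} and~\eqref{eq:monotone}.

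Call a box $B\Subset O$ of radius $r$ \emph{large} if $m^\infty(B)>Hr^\delta$, and call its subboxes of radius at most $r/2$ \emph{good}. By~\eqref{eq:chain}, a good box is large, and for $n$ large all of its subboxes are flat for $U_n$. For a good box we put
\[
\Ex(B)=\lim_{n\to\infty}\fint_B\frac{|\nabla u_n-(\nabla u_n)_B|^2}{D_{u_n}(B)^2}+\frac{|\nabla p_n-(\nabla p_n)_B|^2}{D_{p_n}(B)^2}\le2\eta^2 .
\]
Constants $C_M$ depend only on $M$.

\emph{Step 1: Normalization and a tail estimate.}
Let $B\subset O'$ be good, of radius $r$. Rescale it to $B_1$ and multiply $u_n$ and $p_n$ by constants such that $V_0=(\nabla U)_{B_1}$ consists of unit vectors. By~\eqref{eq:source}, the sources are now $O(r^\delta)$. The value $\alpha_0$ of the rescaled weight at the origin satisfies $\alpha_0\le Cr^{-\delta}$ and $|\alpha-\alpha_0|\le Cr\alpha_0$. With $V_n=\nabla U_n$, we have $\lim\fint_{B_1}|V_n-V_0|^2\le2\Ex(B)$. This is less than $(\epsilon/4)^2$ if $\eta<\epsilon/8$.

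For large $n$, let $B^j$ be the maximal dyadic subboxes with $\fint_{B^j}|V_n-V_0|^2>(\epsilon/4)^2$. They cover $\{|V_n-V_0|>\epsilon\}$ up to a null set. By maximality, $\fint_{B^j}|V_n-V_0|^2\le(\epsilon/2)^2$. Hence $|(V_n)_{B^j}-V_0|\le\epsilon/2$, and flatness gives $\fint_{B^j}|V_n-(V_n)_{B^j}|^2\le8\eta^2$. At points of $B^j$ with $|V_n-V_0|>\epsilon$, we have $|V_n-V_0|\le2|V_n-(V_n)_{B^j}|$. Therefore
\begin{equation}\label{eq:tail}
\mathcal T_n:=\int_{B_1\cap\{|V_n-V_0|>\epsilon\}}|V_n-V_0|^2\le32\eta^2\sum_j|B^j|\le C_M\eta^2\int_{B_1}|V_n-V_0|^2 .
\end{equation}

\emph{Step 2: Comparison.}
Take $\cA$ from Lemma~\ref{lem:monotone} for $V_0$ and the law $(\alpha_0,s_-,s_+)$. Let $h\in U+H^1_0(B_1;\R^2)$ solve $\nabla\cdot\cA(\nabla h)=0$. We integrate~\eqref{eq:monotone} with $V=V_n$, $s=s_n$, and $V'=\nabla h$. By~\eqref{eq:flux},
\[
\int_{B_1}|q_nV_n-\tilde\cF(V_n,s_n)|^2+|\ell(V_n)-\ell(\pi V_n)|\le C_M\mathcal T_n .
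\]
Moreover, $|(\alpha-\alpha_0)s_n(s_n-s')|\le\frac{\alpha_0}2|s_n-s'|^2+Cr^{2-\delta}$. With~\eqref{eq:obey} and Young's inequality, we obtain
\[
\frac18\int_{B_1}|V_n-\nabla h|^2\le\int_{B_1}\big(q_nV_n-\cA(\nabla h)\big)\cdot(V_n-\nabla h)+C_M\mathcal T_n+Cr^{2\delta}+o(1).
\]
By the div-curl lemma, the integral on the right tends to $\int_{B_1}g\cdot(U-h)$, which is at most $Cr^\delta\|\nabla(U-h)\|_{L^2}$. Using~\eqref{eq:tail}, we conclude that
\[
\limsup_{n\to\infty}\int_{B_1}|V_n-\nabla h|^2\le C_M\eta^2\Ex(B)+Cr^{2\delta}.
\]

Let $\vartheta B$ be the concentric box of radius $\vartheta r$. If $\eta\le\vartheta/4$, the triangle inequality gives
\begin{equation}\label{eq:ratio}
\Big|\frac{D^\infty_u(\vartheta B)}{D^\infty_u(B)}-1\Big|\le\min\Big\{\frac12,\frac2\vartheta\sqrt{\Ex(B)}\Big\},
\end{equation}
and likewise for $p$. The decay estimate in (T3) for $h$ now yields
\[
\Ex(\vartheta B)\le C_M\big(\vartheta^{2-4/\nu}+\eta^2\vartheta^{-2}\big)\Ex(B)+C\vartheta^{-2}r^{2\delta}.
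\]
We fix first $\vartheta$ and then $\eta$, depending only on $M$, such that the factor in front of $\Ex(B)$ is at most $\frac14$.

\emph{Step 3: Proof of (a) and (c).}
By iteration, $\Ex(\vartheta^kB)$ decays geometrically. By~\eqref{eq:ratio}, $D_u^\infty(\vartheta^kB)$ and $D_p^\infty(\vartheta^kB)$ stay comparable to their values for $k=0$. Let $O_+$ be the union of all large boxes. Campanato's criterion shows that $\nabla U$ is locally H\"older continuous in $O_+$. Since the excess tends to zero, the weak limit of $|\nabla U_n|^2$ equals $|\nabla U|^2$ there, so the convergence is strong in $L^2_\loc(O_+)$. At the center $x$ of a good box $B\subset O'$,
\[
C^{-1}m^\infty(B)\le\omega(x)\le C\,m^\infty(B).
\]
This gives the bound in (a) if $B_r(x)$ is large. If $B_r(x)$ is not large and $x\in O_+$, then $\omega(x)>0$, and by continuity there is $r'<r$ with $m^\infty(B_{r'}(x))=2Hr'^\delta$. Hence $\omega(x)\le Cr^\delta$.

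If $x_0\notin O_+$, no box containing $x_0$ is large. So $\omega(x)\le C|x-x_0|^\delta$ for $x\in O_+$ near $x_0$. Furthermore, $m^\infty(B_r(x_0))\to0$ as $r\to0$. By Lebesgue's theorem, $|\nabla u||\nabla p|$ and the weak limit of $|\nabla u_n||\nabla p_n|$ vanish a.e.\ outside $O_+$. This proves (a) and (c), and $O_+=\{\omega>0\}$.

\emph{Step 4: Proof of (b).}
Use~\eqref{eq:obey} with $E\Subset O_+$ and $s'=\sigma(\ell(\nabla U))$. Strong convergence and~\eqref{eq:law} give $\int_E\ell(\nabla U)|s_n-s'|^2\to0$. Since $|\cE(\nabla U)|^2\le C\ell(\nabla U)$ on $E$, the fluxes converge as claimed. Near a point $x\in O_+$, normalize such that $V_0=\nabla U(x)$ consists of unit vectors. By continuity, $\nabla U$ stays within $\epsilon$ of $V_0$, so $-\nabla\cdot\cA(\cdot,\nabla U)=g$ near $x$. As $|\nabla_x\sigma|\le ML$, (T3) gives $U\in W^{2,\nu}_\loc(O_+)$.
\end{proof}

\subsection{The Multilevel Regularization}
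Consider $n$ nested, uniform, axis-parallel grids with mesh sizes $h_k=2^{-k}h$, $k=1,\dots,n$, where $h>0$. Let $\cS_n$ be the set of functions
\[
s=\frac1n\sum_{k=1}^ns^k,
\]
where $s^k$ is continuous, piecewise bilinear on the $k$th grid, and has values in $[1,M]$. Let $\phi_z^k$ be the hat function of the node $z$ of the $k$th grid.

\begin{definition}
An aligned triple on $O$ is \emph{$n$-stationary with weight $\alpha>0$} if $s\in\cS_n$ for some such grids and
\begin{equation}\label{eq:nodal}
\big(s^k(z)-c\big)\int_O\big(\ell(\nabla U)-\alpha s\big)\phi^k_z\ge0
\end{equation}
for all $c\in[1,M]$ and all $\phi_z^k$ with support in $O$.
\end{definition}

This notion is invariant under translations, dilations, and multiplication of $u$ and $p$ by positive constants, provided $\alpha$ is rescaled like $\ell(\nabla U)$.

\begin{lemma}\label{lem:limit-law}
For a sequence $n\to\infty$, let $(U_n,q_n,s_n)$ be $n$-stationary on a box $O\ni0$ with weights $\alpha_n$, and bounded by $L$.
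\begin{enumerate}
\item[(a)] If $\alpha_n$ converges uniformly to a bounded function $\alpha$, a subsequence obeys a law $(\alpha,s_-,s_+)$. If all mesh sizes are at most one, then $s_-=1$ and $s_+=M$.
\item[(b)] If $\alpha_n(0)\to\infty$ and $\alpha_n/\alpha_n(0)\to1$ uniformly, a subsequence obeys a law $(0,s_-,s_-)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a level $k$ fine if $h_k\le1$ and coarse otherwise. The coarse part of $s_n$ has a gradient bounded by $\frac Cn\sum_{h_k>1}h_k^{-1}\le\frac{2C}n$. Along a subsequence, this part tends uniformly to a constant $\kappa$, and the fraction of fine levels tends to some $t\in[0,1]$. Put $s_-=\kappa+t$ and $s_+=\kappa+tM$. Then $1\le s_-\le s_+\le M$ and $\dist(s_n,[s_-,s_+])\to0$ uniformly.

Let $\varphi\ge0$ be Lipschitz with compact support in $O$, and let $c\colon O\to[1,M]$ be Lipschitz. The nodal interpolant of $\varphi(s_n^k-c)$ on the $k$th grid differs from this function by $O(h_k)$. We use~\eqref{eq:nodal} with $c(z)$, multiply by $\varphi(z)$, and sum over $z$. This gives
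\[
\int_O\varphi\big(\ell(\nabla U_n)-\alpha_ns_n\big)(s_n^k-c)\ge-C(1+\|\alpha_n\|_\infty)h_k .
\]
If one of the hat functions involved is not supported in $O$, then $h_k$ is bounded below and the estimate holds trivially. We sum over the fine levels, for which $\sum h_k\le2$, and divide by $n$. With $s'=\kappa+tc$,
\[
\int_O\varphi\big(\ell(\nabla U_n)-\alpha_ns_n\big)(s_n-s')\ge-o(1)(1+\|\alpha_n\|_\infty).
\]
In case (a), this implies~\eqref{eq:obey} by approximation, since $\ell(\nabla U_n)$ is locally equi-integrable. In case (b), we take $c=1$ and divide by $\alpha_n(0)$ to find $s_n\to s_-$ in $L^1_\loc$. Then~\eqref{eq:obey} holds for the law $(0,s_-,s_-)$, again by equi-integrability.
\end{proof}

\begin{proposition}\label{prop:dichotomy}
For every $L$ there are $H$ and $n_0$, depending only on $L$ and $M$, with the following property. If $n\ge n_0$ and $(U,q,s)$ is $n$-stationary on $B_1$, bounded by $L$, and $|\nabla\alpha|\le L\alpha$, then~\eqref{eq:DH} holds in $B_{1/2}$.
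\end{proposition}
\begin{proof}
For a box $B\subset B_{3/4}$ of radius $r$, put
\[
d(B)=\dist(B,\partial B_{3/4}),\qquad\Theta(B)=d(B)^3\,m(B)\,r^{-\delta}\le L^2\big(d(B)/r\big)^3 .
\]
Let $\Theta_\rho$ be the supremum of $\Theta(B)$ over all boxes of radius $r\ge\rho$ that are not flat, with $\sup\emptyset=0$. It is finite for $\rho>0$. We have to bound $\Theta_0$ uniformly for large $n$.

\emph{Step 1: Blow-up.}
Consider a sequence of triples as in the statement, with arbitrary $n$, and numbers $\rho_i\ge0$ such that the $i$th triple has finite $\Theta_{\rho_i}$ and $\Theta_{\rho_i}\to\infty$. Choose non-flat boxes $B^i$ of radius $r_i\ge\rho_i$ with $\Theta(B^i)\ge\frac12\Theta_{\rho_i}$. Then $d(B^i)/r_i\to\infty$, $r_i\to0$, and $m(B^i)\ge r_i^\delta$ for large $i$.

Rescale $B^i$ to $B_1$ and normalize both functions to have mean zero and $D_u=D_p=1$ on $B_1$. The new triples $(U_i,q_i,s_i)$ live on boxes exhausting $\R^2$, and their sources tend to zero by~\eqref{eq:source}. By the choice of $B^i$, on every bounded set and for large $i$, they satisfy (D$_4$) for all boxes of radius at least $\rho_i/r_i\le1$. Since $B_1$ is not flat, \eqref{eq:chain} shows that for fixed $r\ge2$ and large $i$,
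\[
m(U_i;B_r)\le4r^\delta .
\]
Both factors of $m(U_i;B_r)$ are at least $1/r$, so both are bounded. Along a subsequence, $U_i\rightharpoonup U$ in $H^1_\loc$, and $m(U;B_r)\le4r^\delta$. By (T2), $u$ and $p$ are nonconstant solutions of a homogeneous equation. So $|\nabla u||\nabla p|>0$ a.e.\ by (T4).

If $U$ is affine and the convergence is strong, then $B_1$ is flat for large $i$, which is a contradiction. We use this twice.

\emph{Step 2: $\Theta_0$ is finite for each triple.}
Otherwise, apply Step~1 to this fixed triple with $\rho_i\downarrow0$. As $s$ is Lipschitz, a subsequence of the rescaled functions $s_i$ tends to a constant. Lemma~\ref{lem:constant} and Theorem~\ref{thm:liouville} give the contradiction.

\emph{Step 3: The bound is uniform.}
Otherwise there are triples with $n\to\infty$ and $\Theta_0\to\infty$. By Step~2, we may apply Step~1 with $\rho_i=0$, so that (D$_4$) holds for all radii. The rescaled weights satisfy $\alpha_i/\alpha_i(0)\to1$ locally uniformly, and we may assume that $\alpha_i(0)$ converges in $[0,\infty]$. By Lemma~\ref{lem:limit-law}, a subsequence obeys a law with constant weight on every box $B_r$. The law constructed there does not depend on $r$. Lemma~\ref{lem:flat} and a diagonal argument show that $U$ satisfies the hypotheses of Theorem~\ref{thm:liouville}. So $U$ is affine, $\omega>0$ everywhere, and the convergence is strong by Lemma~\ref{lem:flat}(b). This is again the contradiction.
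\end{proof}

\begin{theorem}\label{thm:limit}
For a sequence $n\to\infty$, let $(U_n,q_n,s_n)$ be $n$-stationary on $B_1$ and bounded by $L$, with mesh sizes at most one and a common weight satisfying $0<\alpha\le L$ and $|\nabla\alpha|\le L\alpha$. Let $U_n\rightharpoonup U=(u,p)$ in $H^1$, and put $\mathsf q=\Pi(\alpha^{-1}\nabla u\odot\nabla p)$. Then $\mathsf q\in W^{1,\nu}_\loc(B_{1/2})$, and $q_n\nabla U_n\rightharpoonup\mathsf q\nabla U$ in $L^2(B_{1/2})$ along a subsequence. Moreover, $\omega=|\nabla u||\nabla p|$ is continuous in $B_{1/2}$, and
\begin{equation}\label{eq:pointwise}
\omega(0)\le C(L,M)\big(r^{-2}\|\nabla u\|_{L^2(B_1)}\|\nabla p\|_{L^2(B_1)}+r^\delta\big),\qquad0<r\le\tfrac14 .
\end{equation}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:dichotomy} and Lemma~\ref{lem:limit-law}(a), Lemma~\ref{lem:flat} applies in $B_{1/2}$ with the law $(\alpha,1,M)$. Part (a) gives the statements on $\omega$. In $\{\omega>0\}$ we have $\mathsf q=I+(\sigma(\ell)-1)e_1\otimes e_1$. As $\Pi$ is Lipschitz, part (b) yields the regularity and the convergence there. On the open set $\{\omega<\alpha\}$, which contains $\{\omega=0\}$, we have $\mathsf q=I$. Finally, part (c) and~\eqref{eq:obey} with $s'=1$ show that $s_n\to1$, and hence $q_n\to I$, in measure on $\{\omega=0\}$.
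\end{proof}

\section{Proof of the Main Result}\label{sec:proof}
In this section, we approximate a given local minimizer $\bar q$ by $n$-stationary triples and deduce Theorem~\ref{thm:main}.

\subsection{Approximation of a Local Minimizer}
Fix $x_0\in\Omega$ and a box $D\Subset\Omega$ containing $x_0$. As $\Qad$ is bounded in $L^\infty$, we can take $D$ so small that $\bar q$ is a global minimizer in
\[
\Qad_D=\{q\in\Qad\,|\,q=\bar q\text{ in }\Omega\setminus D\}.
\]
For $q\in\Qad_D$ with state $u$, let $v=(q-I)\nabla u$. We define $\hat q\in\Qad_D$ by
\begin{equation}\label{eq:reduction}
\hat q=I+\frac{v\otimes v}{v\cdot\nabla u}\ \text{ in }D\cap\{v\ne0\},\qquad\hat q=I\ \text{ in }D\cap\{v=0\}.
\end{equation}
The Cauchy--Schwarz inequality for $q-I$ gives $I\ple\hat q\ple q$. Since $\hat q\nabla u=q\nabla u$, we have $S(\hat q)=u$. If $q\ple sI$ in $D$, then $|\hat q|^2\le1+s^2$ there.

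Let $\cS_n$ be built on the mesh sizes $2^{-n-k}$, and let $\beta_n(t)=n\max(t-\psi,0)^3$ be the penalty used in~\cite{HKNSWW}. Consider
\begin{equation}\label{eq:Pn}\tag{P$_n$}
\begin{aligned}
\min\;&j(u)+\frac12\|u-\bar u\|^2+\frac12\int_D(1+s^2)\\
\text{s.t. }&-\nabla\cdot(q\nabla u)+\beta_n(u)=f,\qquad u\in H^1_0(\Omega),\\
&q\in\Qad_D,\qquad s\in\cS_n,\qquad q\ple sI\text{ in }D .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:approximation}
Problem~\eqref{eq:Pn} has a solution $(q_n,s_n,u_n)$, and there is a bounded sequence $p_n$ in $H_0^1(\Omega)$, such that along a subsequence:
\begin{enumerate}
\item[(a)] $u_n\to\bar u$ weakly in $H^1_0(\Omega)$ and locally uniformly, $p_n\rightharpoonup\bar p$, and $q_n\xrightarrow{H}q_*$ with $S(q_*)=\bar u$ and $\hat q_*=\bar q$.
\item[(b)] On every box $B\Subset D\setminus\cC$ and for large $n$, the triple $((u_n,p_n),q_n,s_n)$ is $n$-stationary with weight one. Its source is bounded independently of $n$ and $B$.
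\end{enumerate}
\end{lemma}
\begin{proof}
By the maximum principle, every feasible state satisfies $0\le\beta_n(u)\le\|f\|_\infty$. The states are thus bounded in $H^1_0\cap L^\infty$ and locally equicontinuous. By (T2), the constraints on $(q,s)$ persist under H-convergence of $q$ and weak convergence of $s$. Since $\cS_n$ is compact in $C(\bar D)$, a solution exists.

Along a subsequence, $q_n\xrightarrow{H}q_*\in\Qad_D$, $s_n\rightharpoonup s_*$, and $u_n\rightharpoonup u_*$, with $q_*\ple s_*I$ in $D$. The bound on the penalty gives $u_n\le\psi+(\|f\|_\infty/n)^{1/3}$. The weak limit of $\beta_n(u_n)$ vanishes on $\{u_*<\psi\}$, by locally uniform convergence. So $u_*=S(q_*)$. This argument applies to any H-convergent sequence of feasible controls.

Let $\bar s$ be the largest eigenvalue of $\bar q$. Since all mesh sizes tend to zero, there are $\tilde s_n\in\cS_n$ with $\tilde s_n\to\bar s$ in $L^2(D)$. Truncating the eigenvalues of $\bar q$ at $\tilde s_n$ in $D$ gives feasible controls that converge to $\bar q$ in $L^2$, and hence H-converge. We compare with these controls and use $1+\bar s^2\le|\bar q|^2$ and $|\hat q_*|^2\le1+s_*^2$ to get
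\[
j(u_*)+\frac12\|u_*-\bar u\|^2+\frac12\int_D|\hat q_*|^2\le j(\bar u)+\frac12\int_D|\bar q|^2 .
\]
By minimality of $\bar q$, we have $u_*=\bar u$ and $\|\hat q_*\|=\|\bar q\|$. The variational inequality is linear in $q$, so $\frac12(\hat q_*+\bar q)$ also has the state $\bar u$. Strict convexity of the norm forces $\hat q_*=\bar q$.

Let $p_n\in H^1_0(\Omega)$ solve
\[
-\nabla\cdot(q_n\nabla p_n)+\beta_n'(u_n)p_n=j'(u_n)+u_n-\bar u .
\]
The right hand side is bounded in $L^\infty$ by (A), and $\beta_n'\ge0$, so $p_n$ is bounded in $H^1_0$. The penalized state is differentiable with respect to $q\in L^\infty$, and the set of feasible pairs $(q,s)$ is convex. Hence all feasible pairs satisfy
\[
\int_Ds_n(s-s_n)-(q-q_n)\nabla u_n\cdot\nabla p_n\ge0 .
\]
For $s=s_n$, this says that $q_n$ is a maximizer in~\eqref{eq:max} a.e.\ in $D$. For general $s\in\cS_n$ and a corresponding maximizer $q$, it becomes
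\[
\int_D\big(\ell(\nabla u_n,\nabla p_n)-s_n\big)(s_n-s)\ge0 .
\]
Changing a single nodal value gives~\eqref{eq:nodal}. Finally, $\beta_n(u_n)=\beta_n'(u_n)=0$ on $B\Subset D\setminus\cC$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Step 1: Outside the contact set.}
Apply Theorem~\ref{thm:limit} to the rescaled boxes $B\Subset D\setminus\cC$. It shows that $\omega=|\nabla\bar u||\nabla\bar p|$ is continuous in $D\setminus\cC$, that $\mathsf q=\Pi(\nabla\bar u\odot\nabla\bar p)$ lies in $W^{1,\nu}_\loc(D\setminus\cC)$, and that $q_*\nabla\bar u=\mathsf q\nabla\bar u$ there. Where $\mathsf q=I$, the vector $v$ in~\eqref{eq:reduction} vanishes. Elsewhere $P\ne0$ and $v=(\sigma(\ell)-1)e^\tau Pe_1$. In both cases $\hat q_*=\mathsf q$. Hence
\begin{equation}\label{eq:formula}
\bar q=\Pi(\nabla\bar u\odot\nabla\bar p)\in W^{1,\nu}_\loc(D\setminus\cC).
\end{equation}

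\emph{Step 2: Near the contact set.}
Let $x_0\in\cC$. On $\cC\cap D$ we have $\nabla\bar u=0$ a.e., so $\bar q=\hat q_*=I$ a.e.\ there. Let $x\notin\cC$ be close to $x_0$ and $\rho=\frac12\dist(x,\cC)$, so that $B_\rho(x)\Subset D\setminus\cC$. The function $\psi-\bar u$ is nonnegative, solves an equation with bounded right hand side, and vanishes at distance $2\rho$ from $x$. Harnack's inequality gives $\psi-\bar u\le C\rho^2$ in $B_{2\rho}(x)$. By Caccioppoli's inequality,
\[
\|\nabla\bar u\|_{L^2(B_\rho(x))}\le C\rho^2 .
\]
The functions $\rho^{-2}u_n(x+\rho\,\cdot)$ and $p_n(x+\rho\,\cdot)$ form $n$-stationary triples on $B_1$, still with weight one. By (T2), for large $n$ these are bounded by a constant $L$ that does not depend on $x$. Thus~\eqref{eq:pointwise} yields
\[
\omega(x)\le C\big(r^{-2}\|\nabla\bar p\|_{L^2(B_\rho(x))}+r^\delta\big),\qquad0<r\le\tfrac14 .
\]
As $x\to x_0$, we have $\rho\to0$, and the norm on the right tends to zero because $\bar p\in H^1_0(\Omega)$. Since $r$ is arbitrary, $\omega(x)\to0$. By~\eqref{eq:formula}, $\bar q=I$ near $x_0$. This proves (ii) and $\bar q\in W^{1,\nu}_\loc(\Omega)$. As $\nabla\cdot(\bar q\nabla\bar u)\in L^\infty$ and $\nu>2$, linear theory gives $\bar u\in W^{2,\nu}_\loc(\Omega)$. This completes (i).

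\emph{Step 3: At the boundary.}
Under the hypothesis of (iii), all penalized states satisfy a common H\"older bound on $\bar\Omega$. They therefore stay below $\psi$ in a fixed neighborhood of $\partial\Omega$.

Let $x_0$ be a boundary point that is not a corner. By the Kellogg--Warschawski theorem~\cite[Theorem~3.6]{Pommerenke}, there is a conformal map $\Psi$ of the upper half of a box $B_\rho$ onto a small one-sided neighborhood $D\subset\Omega$ of $x_0=\Psi(0)$. It is a $C^2$ diffeomorphism of the closures and maps the flat side into $\partial\Omega$. We use this $D$ in~\eqref{eq:Pn} and require $s\circ\Psi\in\cS_n$, for grids that have the origin as a node. The proof of Lemma~\ref{lem:approximation} is unchanged.

With the rotation $\mathsf R=D\Psi/|\Psi'|$, the functions $u_n\circ\Psi$ and $p_n\circ\Psi$ solve equations with coefficient $\mathsf R^T(q_n\circ\Psi)\mathsf R$ and bounded sources. They are aligned and satisfy~\eqref{eq:nodal} with weight $\alpha=|\Psi'|^2$, also for the nodes on the flat side. Reflect these two functions oddly, reflect $s_n\circ\Psi$ and $\alpha$ evenly, and conjugate the coefficient by the reflection. The result is $n$-stationary on $B_\rho$ with a positive Lipschitz weight.

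As in Step~1, Theorem~\ref{thm:limit} shows that the transformed and reflected $\bar q$ lies in $W^{1,\nu}$ near the origin. The reflected state then lies in $W^{2,\nu}$. Since $\mathsf R\in C^1$ and $\Psi\in C^2$, both properties transfer back. At a corner of a rectangle, $\Psi$ is a rigid motion and we reflect twice. Compactness of $\bar\Omega$ gives (iii). \qed

\section{Application to Piecewise Constant Controls}\label{sec:discrete}
In this section, we combine parts (ii) and (iii) of Theorem~\ref{thm:main} to estimate the error of a discretization of the control. The state equation is not discretized.

\begin{corollary}
Assume (A), let $\Omega$ be a rectangle, and let $\bar q$ be a local minimizer of~\eqref{eq:P}. Let $q_h$ be its cellwise mean on a uniform rectangular mesh with cell diameter $h$. Then, for small $h$,
\[
\|q_h-\bar q\|\le Ch,\qquad\|S(q_h)-\bar u\|\le Ch^2,\qquad J(q_h,S(q_h))\le J(\bar q,\bar u)+Ch^2 .
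\]
In particular, restricting~\eqref{eq:P} to cellwise constant controls raises its optimal value by $O(h^2)$.
\end{corollary}
\begin{proof}
We have $q_h\in\Qad$, $\|q_h\|\le\|\bar q\|$, and $\|q_h-\bar q\|_{L^\nu}\le Ch$. Let $\bar\lambda$ be the multiplier of $\bar u$, let $w\in H^1_0(\Omega)$ solve $-\nabla\cdot(q_h\nabla w)=f-\bar\lambda$, and put $e=w-\bar u$. Since $\nabla\bar u$ is bounded, $\|\nabla e\|+\|e\|_\infty\le Ch$.

By Step~3 above, the reflected coefficient lies in $W^{1,\nu}$. So the solution $z\in H_0^1(\Omega)$ of $-\nabla\cdot(\bar q\nabla z)=e$ satisfies $\|z\|_{H^2}\le C\|e\|$. Now
\[
\|e\|^2=\big((\bar q-q_h)\nabla e,\nabla z\big)+\big(\bar q-q_h,\nabla\bar u\odot\nabla z\big)\le Ch^2\|e\| .
\]
For the first term we used H\"older's and Sobolev's inequalities. In the second we subtracted the cellwise mean of $\nabla\bar u\odot\nabla z\in H^1$.

By Theorem~\ref{thm:main}(ii), $q_h=\bar q=I$ in a fixed neighborhood of the compact set $\cC$ for small $h$. There $e$ is harmonic, so $|e|\le\kappa:=Ch^2$ in a smaller neighborhood. Outside of it, $w<\psi$ for small $h$. Thus $w\le\psi+\kappa$ in $\Omega$ and $w\ge\psi-\kappa$ on $\cC$.

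Let $u_h=S(q_h)$ have the multiplier $\lambda_h$, so that $-\nabla\cdot(q_h\nabla(u_h-w))=\bar\lambda-\lambda_h$. The function $(u_h-w-\kappa)^+$ vanishes on $\cC$, and $(w-u_h-\kappa)^+$ vanishes on $\{u_h=\psi\}$. Testing with them shows that both are zero. Hence $\|u_h-\bar u\|\le Ch^2$. The bound on $J$ follows because $j$ is Lipschitz near $\bar u$. For the last claim, take a global minimizer, which exists by the argument of~\cite{HKNSWW}.
\end{proof}

\section{Summary and Outlook}\label{sec:outlook}
For planar domains, constant obstacles, and bounded data, the $L^2$ Tikhonov term alone makes every locally optimal diffusion matrix H\"older continuous and weakly differentiable. The proof uses the dimension through quasiconformal maps and Jacobians, so it says nothing about $d=3$. It does not cover a term $\|q-q_d\|^2$ with general $q_d$, or the elasticity tensors in the fracture model of~\cite{HKNSWW}. We also do not know whether $\bar q$ is Lipschitz for smooth data.

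\end{document}
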